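# Hidden tail indices: heterogeneous extremes with misrecorded covariates and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Right-censored heavy-tailed data are studied when the tail index depends on a covariate that is recorded with error. Arbitrarily rare errors can erase the heterogeneity: given the recorded covariate, every tail index equals the largest one. It is shown that distinct tail indices of a categorical covariate can nevertheless all be recovered, without validation data or knowledge of the error probabilities, provided each category is recorded correctly with probability above one half. A matrix version of the censored Hill estimator attains the exact minimax rate for every category, at any level of censoring. This rate deteriorates with the distance to the heaviest tail, and it does not improve when the error probabilities are revealed. A one-step refinement is asymptotically normal and efficient, with a closed-form variance. For continuous covariates, identification under unknown additive errors and the minimax rate under Laplace errors are obtained.

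**MSC2020:** Primary 62G32; secondary 62N02, 62G20.

**Keywords:** extreme values, censoring, misclassification, minimax rates, matrix pencil.

## 1. Introduction

Covariates in insurance and medical records are seldom exact. A policy may be filed under the wrong risk class, and a tumour may be assigned the wrong stage. For a conditional mean, a small proportion of such mistakes causes a small bias. Extremes are more fragile, since a few misfiled members of a dangerous class eventually supply almost all of the large claims in a harmless one.

Bladt and Øhlenschlæger [3] developed extreme Kaplan–Meier integrals for censored data whose tail index varies with a random covariate. They observed that the covariate distribution above a high threshold concentrates on the values with the largest tail index, and they used this to locate catastrophic covariates and to estimate tail indices within regions. This paper asks what remains of that programme when the covariates are recorded with error.

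At first sight little remains. The concentration exports the largest tail index to every recorded value, and the limiting covariate distribution comes to describe the recording errors. The data then look like the heteroscedastic extremes of [5, 2], which share one tail index. For instance, four of the six risk categories in the insurance data of [3] keep a stable share of the extremes. With exact labels, such a limit requires a four-way tie of tail indices, whereas misclassification can produce it from a single catastrophic category. We do not claim that this explains those data.

Our main result is that distinct tail indices, once hidden in this way, can be recovered without knowing how the errors occur. The largest observations reveal how the heaviest category is misrecorded, so that it can be subtracted. The remainder exposes the second heaviest category, and so on. Let $\alpha_1<\dots<\alpha_m$ be the reciprocal tail indices, $\kappa$ that of the censoring variable, and $\rho$ a second-order exponent. We prove that the minimax rate for $\alpha_j$ is
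$$
n^{-\rho/\{2\rho+\alpha_j+\kappa+(\alpha_j-\alpha_1)\}},
$$
whether or not the error probabilities are known. The term $\alpha_j-\alpha_1$ is the cost of the errors. The technical difficulty is that the categories occupy polynomially different shares of the top order statistics, so that a crude subtraction of a heavy category overwhelms a light one.

Several lines of work are related. Conditional tail indices have been estimated from exact covariates in [20], and under censoring in [18]; a recent test of their constancy is [21]. For a single category our estimator is a variant of those in [1, 6], and without censoring our rate is then that of [10]. Outside extreme value theory, misclassification has been handled through instruments [12] or independent regression errors [4]. Additive errors were treated with a known law in [7] and with an unknown law in [16, 8]. Closest to our identification argument are Jochmans, Henry and Salanié [14], who separate two-component mixtures through tail dominance; see also [17]. For two categories the subtraction above is their idea. Their targets are mixing proportions and distribution functions, rather than the tail index of the dominated component. Our estimator adapts the matrix pencil method for sums of exponentials [13, 15], and its labelling step uses the classical behaviour of Gaussian elimination on diagonally dominant matrices [11]. We know of no earlier convergence rates for conditional tail indices with misrecorded covariates.

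Section 2 fixes the model. Section 3 states the results on identification, rates and efficiency, and Section 4 evaluates them in two examples. Section 5 lists open questions. Auxiliary bounds are collected in Appendices A and B, and the main proofs in Appendix C.

## 2. Preliminaries

### 2.1. Notation and setting

Let $Y>0$ be the response, $X$ the true covariate, $V$ the recorded covariate and $C\in(0,\infty]$ the censoring variable. The conditional laws of $Y$ given $X$ are continuous, and $C$ has no finite atoms. We observe $n$ independent copies of
$$
V,\qquad Z=\min\{Y,C\},\qquad \delta=1\{Y\le C\},
$$
and assume throughout that
$$
V\perp\!\!\!\perp Y\mid X,\qquad (Y,X,V)\perp\!\!\!\perp C. \tag{2.1}
$$
Thus the errors are non-differential, and censoring is independent as in [3].

A quantity is *identified* under a set of assumptions if it agrees in any two models that satisfy them and give the same law to $(V,Z,\delta)$. Both $Y$ and $C$ will have unbounded support, so the product-limit formula identifies $\bar G(y)=\mathbb P(C>y)$. The law of $(V,Y)$ is then identified too, because
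$$
\mathbb P(V\in\cdot,\,Y>y)=\mathbb P(V\in\cdot,\,Z>y)/\bar G(y).
$$

For $i\le k<n$, let $U_i=\log(Z_{n-i+1,n}/Z_{n-k,n})$ be the log-excess of the $i$th largest observation, and let $V_i,\delta_i$ be its concomitants. Define $t_n$ by $\mathbb P(Z>t_n)=k/n$.

### 2.2. Extreme value theory

We assume that $\mathbb P(Y>y\mid X=x)$ is regularly varying with index $-\alpha(x)=-1/\gamma_F(x)<0$, and that $\bar G$ is regularly varying with index $-\kappa\le0$. Uncensored data are included, with $\kappa=0$. The largest tail index is $\gamma_F^U=\operatorname{ess\,sup}\gamma_F(X)$.

Let $P_a$ be the law with density $a^\delta\kappa^{1-\delta}e^{-(a+\kappa)u}$ on $(0,\infty)\times\{0,1\}$. It is the limit law of $(U,\delta)$ for a population with reciprocal tail index $a$. For $l>0$,
$$
P_a\big[\delta e^{-lU}\big]=\frac{a}{a+\kappa+l},\qquad
P_a\Big[\frac{1-e^{-lU}}{l}\Big]=\frac1{a+\kappa+l}. \tag{2.2}
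$$

Most of the paper concerns categorical covariates.

**Condition 1 (Distinct tail indices).** Both $X$ and $V$ take values in $\{1,\dots,m\}$. Every value of $X$ has positive probability, and the $m$ tail indices are distinct.

List the categories as $x_1,\dots,x_m$ so that $\alpha_j=\alpha(x_j)$ increases with $j$. This ordering is unknown. Write
$$
\Pi_j(v)=\mathbb P(V=v\mid X=x_j),\qquad S_j(y)=\mathbb P(X=x_j,\,Y>y),
$$
and let $\Pi$ be the matrix with columns $\Pi_1,\dots,\Pi_m$. Put $d_j=\alpha_j-\alpha_1$ and $h=\alpha_1+\kappa$.

**Condition 2 (Second-order class).** Fix $\rho>0$ and $M\ge2m$. The class $\mathcal P$ consists of the models satisfying Condition 1 for which:

1. $\alpha_1\ge1/M$, $\alpha_{j+1}-\alpha_j\ge1/M$, $\alpha_m\le M$ and $\kappa\le M$;
2. for some $c_0,\dots,c_m\in[1/M,M]$ and all $y\ge1$,
$$
|y^{\alpha_j}S_j(y)-c_j|\le My^{-\rho},\qquad |y^\kappa\bar G(y)-c_0|\le My^{-\rho};
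$$
3. $\Pi_j(v)\ge1/M$ and $\Pi_j(x_j)\ge1/2+1/M$ for all $j$ and $v$.

The covariate distribution of the extremes is given by $p_j=\mathbb P(X=x_j\mid Z>t_n)$, and we set $p_{m+1}=0$. Uniformly over $\mathcal P$, once $n/k$ is large,
$$
t_n\asymp(n/k)^{1/h},\qquad p_j\asymp t_n^{-d_j}. \tag{2.3}
$$

## 3. Main results

### 3.1. Collapse and identification

The first statement holds on any covariate space.

**Proposition 1 (Collapse of heterogeneity).** *Suppose that*
$$
\mathbb P(Y>y\mid X=x)=c(x)y^{-\alpha(x)}(1+o(1))\quad\text{uniformly in }x, \tag{3.1}
$$
*with $c$ and $\alpha$ bounded away from zero and infinity. Suppose also that $V$ given $X=x$ has a strictly positive density with respect to a $\sigma$-finite measure not depending on $x$. Then, for almost every $v$, the tail of $Y$ given $V=v$ is regularly varying with tail index $\gamma_F^U$.*

Under Condition 1 one sees directly that $\mathbb P(V=v\mid Z>t)\to\Pi_1(v)$. The limiting covariate distribution of [3] is therefore the law by which the heaviest category is misrecorded. The lighter tails have not been lost, however.

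**Theorem 2 (Identification).** *Under Condition 1 and invertibility of $\Pi$, the vector $(\alpha_1,\dots,\alpha_m)$ is identified. Under Condition 1 and*
$$
\mathbb P(V=x\mid X=x)>1/2\quad\text{for all }x, \tag{3.2}
$$
*the matrix $\Pi$ is invertible and the function $x\mapsto\gamma_F(x)$ is identified.*

Three examples delimit this result.

- Distinctness cannot be dropped. If $\Pi$ has positive entries, declaring $V$ to be the true covariate gives the same data and tied indices.
- The bound in (3.2) is sharp. For $m=3$, let $V$ equal $X$ or $X+1$ modulo $3$, each with probability $1/2$. Then $\Pi$ is invertible, and both $X$ and $X+1$ are recorded correctly with probability $1/2$.
- The model as a whole is not identified. For $m=2$, positive $\Pi$ and small $b>0$, replace $(S_1,S_2)$ by $(S_1+bS_2,(1-b)S_2)$ and $\Pi_2$ by $(\Pi_2-b\Pi_1)/(1-b)$. The law of the data is unchanged.

### 3.2. A matrix Hill estimator and the minimax rates

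Motivated by (2.2), define for $v,l\in\{1,\dots,m\}$
$$
\hat A_{vl}=\frac1k\sum_{i=1}^k1\{V_i=v\}\,\delta_ie^{-lU_i},\qquad
\hat B_{vl}=\frac1k\sum_{i=1}^k1\{V_i=v\}\,\frac{1-e^{-lU_i}}l.
$$
Let $\hat\pi_v=k^{-1}\sum_{i\le k}1\{V_i=v\}$ and $\Omega=\operatorname{diag}(1/\hat\pi_v)$, with $1/0=0$. Given a cut-off $\lambda\ge1$, the estimator has two steps.

*Labels.* For $j=1,2,\dots$, obtain $w_j$ from column $j$ of $\hat B$ by subtracting the combination of earlier columns that makes it vanish at $\hat x_1,\dots,\hat x_{j-1}$. If $\max_v|w_j(v)|\le\lambda/\sqrt k$, stop. Otherwise let $\hat x_j$ maximize $|w_j(v)|$. This is Gaussian elimination with partial pivoting. Let $\hat r\le m$ be the number of labels produced.

*Indices.* Let $\hat A_*,\hat B_*$ consist of the first $\hat r$ columns of $\hat A,\hat B$, and put
$$
\hat B_*^+=(\hat B_*^\top\Omega\hat B_*)^{-1}\hat B_*^\top\Omega,\qquad \hat T=\hat B_*^+\hat A_*.
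$$
Let $\hat\alpha_1\le\dots\le\hat\alpha_{\hat r}$ be the real parts of the eigenvalues of $\hat T$. The estimate of $\gamma_F(\hat x_j)$ is $1/\hat\alpha_j$.

To see why this works, note that the means of $\hat A$ and $\hat B$ share the left factor $\Pi\operatorname{diag}(p_j)$. It cancels exactly in the quotient, however far the heavy categories are from being Pareto.

**Theorem 3 (Error bounds).** *There is $K=K(m,\rho,M)$ with the following property. For every model in $\mathcal P$, every $\lambda\ge1$ and every $k\le n/K$, with probability at least $1-K(\lambda^{-2}+k^{-1})$:*

1. *$\sqrt k\,p_j\ge\lambda/K$ for $j\le\hat r$, and $\sqrt k\,p_j\le K\lambda$ for $j>\hat r$;*
2. *for every $j\le\hat r$,*
$$
\hat x_j=x_j,\qquad |\hat\alpha_j-\alpha_j|\le K\Big(t_n^{-\rho}+\frac{\lambda}{\sqrt k\,p_j}\Big).
$$

The effective sample size for category $x_j$ is thus $kp_j^2$, compared with $kp_j$ under exact labels. The next theorem shows that this loss is unavoidable. Let
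$$
\psi_{n,j}=n^{-\rho/(2\rho+2\alpha_j-\alpha_1+\kappa)},
$$
which depends on the model.

**Theorem 4 (Minimax rates).** *Fix $j\le m$. For every $\varepsilon>0$ there are $K<\infty$ and data-driven versions of $(\hat x_j,\hat\alpha_j)$ such that*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(\hat x_j\ne x_j\ \text{ or }\ |\hat\alpha_j-\alpha_j|>K\psi_{n,j}\big)\le\varepsilon.
$$
*Conversely, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\mathcal P}\ \mathbb P\big(|\check\alpha-\alpha_j|>c\,\psi_{n,j}\big)\ge\tfrac14,
$$
*where the infimum is over all estimators. The lower bound persists when the ordering of the categories and any admissible $\Pi$ are known, and $C$ has a known Pareto law.*

The case $m=1$ gives the rate $n^{-\rho/(2\rho+\alpha_j+\kappa)}$ for a category observed in isolation. Hence the errors leave the rate for $\gamma_F^U$ unchanged and slow down every other one.

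### 3.3. Central limit theorem and efficiency

Fix a model in $\mathcal P$ and integers $2\le j\le r\le m$. Here $r$ counts the categories that rise above the sampling noise.

**Condition 3 (Speed of $k$).** We have $k\to\infty$, $k/n\to0$, $\lambda\to\infty$, and
$$
\sqrt k\,p_r/\lambda\to\infty,\qquad \sqrt k\,p_{r+1}\to0,\qquad \sqrt k\,p_j\,t_n^{-\rho}\to0.
$$

Take $k=\lfloor n^\theta\rfloor$ and $\lambda=\log n$. By (2.3), the condition holds for some $r\ge j$ whenever
$$
\frac{2d_j}{2d_j+h}<\theta<\theta_j:=\frac{2(d_j+\rho)}{2(d_j+\rho)+h} \tag{3.3}
$$
and $\theta$ is not one of the numbers $2d_i/(2d_i+h)$.

Consider the likelihood ratios
$$
L_a(u,\delta)=\frac{dP_a}{dP_{\alpha_1}}=\Big(\frac a{\alpha_1}\Big)^{\delta}e^{-(a-\alpha_1)u},
$$
and let $\dot L=\partial_aL_a|_{a=\alpha_j}$. Let $\varphi_\vartheta$ be the residual of $\dot L$ after orthogonal projection on $L_{\alpha_1},\dots,L_{\alpha_r}$ in $L^2(P_{\alpha_1})$. It is determined by $\vartheta=(\alpha_1,\dots,\alpha_r,\kappa)$. Put $\mathcal I(\vartheta)=P_{\alpha_1}[\varphi_\vartheta^2]$.

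We estimate $\vartheta$ by $\hat\vartheta=(\hat\alpha_1,\dots,\hat\alpha_{\hat r},\hat\kappa)$, where $\hat\kappa=\sum_{i\le k}(1-\delta_i)/\sum_{i\le k}U_i$. Let $\hat\ell$ be a left eigenvector of $\hat T$ for $\hat\alpha_j$, and regard $\hat g^\top=\hat\ell^\top\hat B_*^+$ as a function of $v$. The refined estimator is
$$
\tilde\alpha_j=\hat\alpha_j+\frac{\sum_{i\le k}\hat g(V_i)\,\varphi_{\hat\vartheta}(U_i,\delta_i)}{\mathcal I(\hat\vartheta)\sum_{i\le k}\hat g(V_i)}.
$$
It is well defined with probability tending to one. Finally, let
$$
\Pi_*=(\Pi_1,\dots,\Pi_r),\qquad \Omega_0=\operatorname{diag}(1/\Pi_1(v)),\qquad \tau_j^2=\big[(\Pi_*^\top\Omega_0\Pi_*)^{-1}\big]_{jj}.
$$

**Theorem 5 (Central limit theorem).** *Under Conditions 2 and 3,*
$$
\sqrt k\,p_j(\tilde\alpha_j-\alpha_j)\xrightarrow{d}\mathcal N(0,\sigma_j^2),
$$
*where $\sigma_j^2=\tau_j^2/\mathcal I(\vartheta)$ is given by*
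$$
\sigma_j^2=\tau_j^2\,\frac{\alpha_1(2\alpha_j-\alpha_1+\kappa)^3}{(\alpha_j-\alpha_1)^2}
\prod_{\substack{2\le i\le r\\ i\ne j}}\Big(\frac{\alpha_i+\alpha_j-\alpha_1+\kappa}{\alpha_j-\alpha_i}\Big)^2. \tag{3.4}
$$
*Moreover, the statistic*
$$
\frac{\sum_{i\le k}\hat g(V_i)^2}{\mathcal I(\hat\vartheta)\big(\sum_{i\le k}\hat g(V_i)\big)^2}
$$
*divided by $\sigma_j^2/(kp_j^2)$ tends to one in probability.*

Confidence intervals therefore require no knowledge of $\Pi$. Nor do they require that fewer than half of the extremes be censored, as the limit theorems of [3] do. At a given threshold, the variance cannot be reduced.

**Theorem 6 (Efficiency).** *In the setting of Theorem 5, suppose that the remainders in Condition 2 vanish for large $y$, and let the data be $k$ independent exceedances of $t_n$. There is a locally asymptotically normal family of models, indexed by $\zeta\in\mathbb R$ and with Fisher information $\sigma_j^{-2}$, such that:*

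- *its members differ from the given model by vanishing changes of $\Pi$ and of the conditional laws above $t_n$;*
- *category $x_j$ is exactly Pareto above $t_n$, with reciprocal index $\alpha_j+\zeta/(\sqrt k\,p_j)$, and the other indices are unchanged.*

*The estimator $\tilde\alpha_j$ is regular in this family, meaning that its normalized error has the same limit law for all $\zeta$. The limit law of any regular estimator is $\mathcal N(0,\sigma_j^2)$ convolved with a probability measure.*

### 3.4. Continuous covariates

For additive errors, the concentration observed in [3] reveals the whole error law.

**Proposition 7 (Unknown additive errors).** *Suppose that $X$ has compact support in $\mathbb R^d$, that (3.1) holds, and that $\gamma_F$ is continuous with a unique maximizer on the support. Let $V=X+\xi$, where $\xi$ has mean zero and is independent of $(X,Y,C)$. Then the laws of $\xi$ and of $(X,Y)$ are identified.*

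The gap between tail indices again enters the rate. Fix $0<\alpha_-<\alpha_+$, $\kappa\ge0$, $\beta\in(0,1]$ and $x_0\in(0,1)$. Let $\mathcal Q$ be the class of models in which:

- $X$ has a density on $[0,1]$ with values in $[1/M,M]$;
- $\alpha:[0,1]\to[\alpha_-,\alpha_+]$ is $\beta$-Hölder with constant $M$;
- $|y^{\alpha(x)}\mathbb P(Y>y\mid X=x)-c(x)|\le My^{-\rho}$ for $y\ge1$, with $c(x)\in[1/M,M]$, and $\bar G$ is as in Condition 2;
- $V=X+\xi$, with $\xi$ independent of $(X,Y,C)$ and of density $e^{-|v|}/2$.

**Theorem 8 (Laplace errors).** *For sufficiently large $M$, the minimax rate for $\alpha(x_0)$ over $\mathcal Q$, in the sense of Theorem 4, is*
$$
n^{-\rho/\{(2+5/\beta)\rho+2\alpha_+-\alpha_-+\kappa\}}.
$$

The factor $2+5/\beta$ is familiar from regression with Laplace errors [7]. The additional term $\alpha_+-\alpha_-$ is caused by heavy tails that may lie far from $x_0$.

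## 4. Applications

### 4.1. A Burr model with three risk classes

Let $\mathbb P(Y>y\mid X=x_j)=(1+y^{\alpha_j})^{-1}$, with tail indices $1.25$, $0.8$ and $0.5$. Let $C$ be Pareto with $\kappa=1/14$. These values are close to those used in [3]. Since $|y^{\alpha}/(1+y^\alpha)-1|\le y^{-\alpha}$, Condition 2 holds with $\rho=0.8$ and some $M$, for any positive $\Pi$ satisfying (3.2). The table gives the rounded exponents of $1/n$ from Theorem 4 and the ranges (3.3).

| Tail index | Exponent, exact labels | Exponent, misrecorded labels | Range of $\theta$ |
|---|---|---|---|
| 1.25 | 0.324 | 0.324 | – |
| 0.80 | 0.274 | 0.237 | 0.508 to 0.742 |
| 0.50 | 0.218 | 0.164 | 0.734 to 0.821 |

Lighter classes call for larger $k$. Raising the threshold, the usual protection against bias, eventually removes them from view.

### 4.2. Which errors matter

Let $m=2$. Suppose that a heavy-tailed risk is recorded as light with probability $a$, and a light one as heavy with probability $b$. Formula (3.4) becomes
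$$
\sigma_2^2=\frac{a(1-a)}{(1-a-b)^2}\cdot\frac{\alpha_1(2\alpha_2-\alpha_1+\kappa)^3}{(\alpha_2-\alpha_1)^2}.
$$
For small error probabilities, the variance is nearly proportional to $a$ and nearly independent of $b$. An audit of the records should therefore begin with the large claims in the supposedly safe class.

## 5. Conclusion and outlook

Recording errors can make heterogeneous tail indices look homogeneous. For finitely many categories with distinct indices, the heterogeneity can be reconstructed from the contaminated sample alone. We have determined the optimal rate for each index and the optimal variance for each hidden one.

Several questions remain. The tuning in Theorem 4 uses $\rho$, and we have not studied the finite-sample behaviour of the estimators; formula (3.4) warns that nearby indices need large samples. Zeros in $\Pi$ may permit faster rates. For continuous covariates with an unknown error law, we have proved identification but no rate.

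## Appendix A. Bounds for the excess distributions

Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameters defining the class. The threshold $t$ is taken larger than such a constant, and $\eta=t^{-\rho}$. When working at threshold $t$, we write $p_i=\mathbb P(X=x_i\mid Z>t)$, so that $p_{i+1}/p_i=O(t^{-1/M})$.

Given $Z_{n-k,n}=t$, the top $k$ triples $(V_i,U_i,\delta_i)$ form, up to their order, an independent sample. By (2.1), their common law is
$$
Q=\sum_{i=1}^mp_i\,\Pi_i\otimes P_i^t,
$$
where $P_i^t$ is the law of $(\log(Z/t),\delta)$ given $Z>t$ and $X=x_i$. We write $Q_k$ for the empirical measure.

**Lemma 9 (Pareto approximation).** *If $|\phi(0,\cdot)|\le1$ and $|\partial_u\phi|\le1$, then $P_i^t[\phi]=P_{\alpha_i}[\phi]+O(\eta)$. Moreover, $P_i^t[U^2]=O(1)$.*

*Proof.* The log-excesses of $Y$ and $C$ are independent, with survival functions
$$
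\bar F^t(u)=e^{-\alpha_iu}(1+O(\eta)),\qquad \bar G^t(u)=e^{-\kappa u}(1+O(\eta)),
$$
uniformly in $u\ge0$. Their product is $P_i^t(U>u)$, which gives the moment bound. Integration by parts yields
$$
P_i^t(U>u,\delta=1)=(1+O(\eta))\Big\{e^{-\kappa u}\bar F^t(u)-\kappa\int_u^\infty e^{-\kappa s}\bar F^t(s)\,ds\Big\}.
$$
So for both $d=0$ and $d=1$, the probabilities of $\{U>u,\delta=d\}$ under $P_i^t$ and $P_{\alpha_i}$ differ by $O(\eta e^{-\alpha_iu})$. Now use $\phi(U,d)=\phi(0,d)+\int_0^U\partial_u\phi(u,d)\,du$. ∎

Since $P_a[1-\delta]=\kappa P_a[U]$ for every $a$, the lemma and Chebyshev's inequality give
$$
\hat\kappa-\kappa=O_{\mathbb P}(\eta+k^{-1/2}), \tag{A.1}
$$
uniformly over $\mathcal P$.

Put $D=\operatorname{diag}(p_i)$ and $\Lambda=\operatorname{diag}(\alpha_i)$. By (2.2), the conditional means of $\hat B$ and $\hat A$ are $\Pi D\Gamma$ and $\Pi D\Gamma'$, where
$$
\Gamma_{il}=\frac1{\alpha_i+\kappa+l}+O(\eta),\qquad \Gamma'=\Lambda\Gamma+O(\eta). \tag{A.2}
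$$
Cauchy's determinant formula shows that the leading principal minors of $\Gamma$ are bounded away from zero.

Let $\nu$ be the largest deviation of an entry of $\hat A$, $\hat B$ or $\hat\pi$ from its conditional mean. All summands lie in $[0,1]$, so
$$
\mathbb P(\nu>z/\sqrt k\mid Z_{n-k,n}=t)\lesssim z^{-2}. \tag{A.3}
$$

## Appendix B. Matrix bounds

**Lemma 10 (Majority property).** *Let $I_j=\{x_1,\dots,x_j\}$ and $w=\sum_{i\le j}b_i\Pi_i$. Then*
$$
\sum_{v\in I_j}|w(v)|-\sum_{v\notin I_j}|w(v)|\ge\sum_{i\le j}|b_i|\,\big(2\Pi_i(x_i)-1\big).
$$

*Proof.* For $i\le j$, use $|w(x_i)|\ge|b_i|\Pi_i(x_i)-\sum_{l\ne i}|b_l|\Pi_l(x_i)$. For $v\notin I_j$, use $|w(v)|\le\sum_l|b_l|\Pi_l(v)$. Combine these inequalities and recall that each column sums to one. ∎

**Lemma 11 (Pivots).** *There is a constant $c>0$ such that the following holds for every sufficiently small constant $b>0$. If $\nu\le b\lambda/\sqrt k$, then $\hat x_j=x_j$ and $p_j\ge c\lambda/\sqrt k$ for all $j\le\hat r$, while $p_{\hat r+1}\lesssim\lambda/\sqrt k$.*

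*Proof.* Factorize $\Gamma=\Gamma^-\Gamma^+$, with $\Gamma^-$ lower triangular and $\Gamma^+$ unit upper triangular. Both factors and their inverses are bounded. Replacing $\hat B$ by $\hat B(\Gamma^+)^{-1}$ does not change the vectors $w_j$, and column $j$ of the new matrix is
$$
p_j\Gamma^-_{jj}\big(\Pi_j+O(t^{-1/M})\big)+O(\nu).
$$

Let $N_j$ project onto the vectors vanishing on $I_{j-1}$, along the span of $\Pi_1,\dots,\Pi_{j-1}$. By Lemma 10, the matrix $(\Pi_i(x_l))_{i,l<j}$ has a bounded inverse. Hence $N_j$ is bounded, and a small perturbation of size $\omega$ in the spanning vectors changes it by $O(\omega)$. The same lemma gives
$$
|(N_j\Pi_j)(x_j)|\ge2/M+\sum_{v\ne x_j}|(N_j\Pi_j)(v)|. \tag{B.1}
$$

Suppose that the first $j-1$ labels are correct. Put $\omega=t^{-1/M}+\nu/p_{j-1}$, omitting the last term if $j=1$. As long as $\omega$ is small,
$$
w_j=p_j\Gamma^-_{jj}\big(N_j\Pi_j+O(\omega)\big)+O(\nu). \tag{B.2}
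$$
In particular, $\|w_j\|_\infty\le K_1(p_j+\nu)$ for a constant $K_1$. Set $c=1/(2K_1)$, and take $b/c$ small.

We argue by induction on $j$. The bound $p_{j-1}\ge c\lambda/\sqrt k$ makes $\omega$ small, so (B.2) applies. If step $j$ produces a label, then
$$
p_j\ge\frac{\lambda}{K_1\sqrt k}-\nu\ge\frac{c\lambda}{\sqrt k}.
$$
Thus $\nu/p_j\le b/c$, and (B.1)–(B.2) give $\hat x_j=x_j$. If the procedure stops at step $j$, the same displays give $p_j\lesssim\|w_j\|_\infty+\nu\lesssim\lambda/\sqrt k$. ∎

In the next lemma $r=\hat r\ge1$ and $\bar\nu=\nu+p_{r+1}$. The symbols $D,\Lambda,\Gamma,\Gamma'$ now denote leading $r\times r$ blocks. Define
$$
\tilde\Pi=\hat B_*\Gamma^{-1}D^{-1},\qquad \tilde\Pi^+=(\tilde\Pi^\top\Omega\tilde\Pi)^{-1}\tilde\Pi^\top\Omega.
$$

**Lemma 12 (Eigenvalues and eigenvectors).** *Suppose that $\bar\nu/p_r$ is smaller than a suitable constant. Then $\tilde\Pi_i=\Pi_i+O(\bar\nu/p_i)$, the eigenvalues of $\hat T$ are real and simple, and*
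$$
|\hat\alpha_j-\alpha_j|\lesssim\eta+\bar\nu/p_j,\qquad j\le r.
$$
*After rescaling, $\hat g^\top=p_j\ell^\top D^{-1}\tilde\Pi^+$, where $\ell_j=1$ and $\ell_i=O(\eta+\bar\nu/p_j)$ for $i\ne j$.*

*Proof.* We have $\hat B_*=\Pi_*D\Gamma+O(\bar\nu)$ and $\hat A_*=\Pi_*D\Gamma'+O(\bar\nu)$. This gives the claim about $\tilde\Pi$, and also
$$
\hat A_*=\hat B_*\Gamma^{-1}\Gamma'+E,\qquad E=O(\bar\nu).
$$
The smallest singular value of $\Pi_*$ is bounded below by Lemma 10. Also $\hat\pi_v=\Pi_1(v)+O(t^{-1/M}+\nu)$ is bounded below. Therefore $\tilde\Pi^+$ is bounded.

Since $\hat B_*^+=\Gamma^{-1}D^{-1}\tilde\Pi^+$, we obtain the exact identity
$$
\Gamma\hat T\Gamma^{-1}=\Gamma'\Gamma^{-1}+D^{-1}\tilde\Pi^+E\,\Gamma^{-1}=:\Lambda+R.
$$
By (A.2), row $i$ of $R$ has absolute sum $s_i\lesssim\eta+\bar\nu/p_i$. The discs with centres $\alpha_i$ and radii $s_i$ are therefore disjoint. By Gershgorin's theorem each contains exactly one eigenvalue, which is real because the matrix is real.

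Let $\ell$ be a left eigenvector of $\Lambda+R$ for $\hat\alpha_j$. For $i\ne j$ we have $(\hat\alpha_j-\alpha_i)\ell_i=\sum_l\ell_lR_{li}$. Summing absolute values gives
$$
\frac1{2M}\sum_{i\ne j}|\ell_i|\le s_j|\ell_j|+\max_ls_l\sum_{i\ne j}|\ell_i|.
$$
The last term can be absorbed on the left, which proves the bounds on $\ell$. Finally, $\ell^\top\Gamma$ is the corresponding left eigenvector of $\hat T$, and $\ell^\top\Gamma\hat B_*^+=\ell^\top D^{-1}\tilde\Pi^+$. ∎

## Appendix C. Proofs of the main results

### C.1. Proofs of Propositions 1 and 7

Let $\alpha_*=1/\gamma_F^U$, and let $\mu$ be a probability measure equivalent to the law of $X$. Consider the probability measure proportional to $c(x)t^{-\alpha(x)}\mu(dx)$. For $b>0$, the mass it gives to $\{\alpha>\alpha_*+2b\}$ is at most a constant times
$$
t^{-b}/\mu(\alpha<\alpha_*+b),
$$
which tends to zero. The mean of $y^{-\alpha(x)}$ under this measure therefore tends to $y^{-\alpha_*}$. Taking $\mu$ to be the law of $X$ given $V=v$, and using (3.1), proves Proposition 1.

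For Proposition 7, take $\mu$ to be the law of $X$. By compactness, the law of $X$ given $Z>t$ converges to the point mass at the maximizer $x^*$. Hence the observable law of $V$ given $Z>t$ converges to that of $x^*+\xi$. Centring this limit identifies the law of $\xi$. Next,
$$
\mathbb E[e^{iz^\top V};Y>y]=\mathbb E[e^{iz^\top\xi}]\;\mathbb E[e^{iz^\top X};Y>y]
$$
identifies the last factor for $z$ near zero. That factor is entire because $X$ is bounded, so it is identified everywhere. ∎

### C.2. Proof of Theorem 2

Take two models with the same observed law, the second marked by primes. Then $\Pi S(y)=\Pi'S'(y)$ for all $y$, so $S'=NS$ with $N=(\Pi')^{-1}\Pi$.

Since $S_{i+1}/S_i\to0$, a nonzero linear combination of the $S_i$ is asymptotic to its first nonzero term. Thus $\alpha_j'=\alpha_{i(j)}$, where $i(j)$ is the position of the first nonzero entry in row $j$ of $N$. Both sequences of indices are strictly increasing, so $i(j)=j$. This proves the first claim and shows that $N$ is upper triangular.

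Under (3.2), Lemma 10 with $j=m$ gives invertibility. From $\Pi=\Pi'N$, the first $j$ columns of $\Pi$ and $\Pi'$ span the same $j$-dimensional space. Suppose that $I_j\ne I_j'$. Then $I_j\cap I_j'$ has fewer than $j$ elements, so some nonzero $w$ in this space vanishes on it.

Apply Lemma 10 in each model. It shows that $w$ has more than half of its $\ell^1$ mass on $I_j\setminus I_j'$, and more than half on $I_j'\setminus I_j$. This is impossible. Hence $I_j=I_j'$ for every $j$, and so $x_j=x_j'$. ∎

### C.3. Proof of Theorem 3

The survival function of $Z$, evaluated at $Z_{n-k,n}$, is the $(k+1)$th smallest of $n$ uniform variables. It lies in $[k/(2n),2k/n]$ with probability $1-O(1/k)$. On this event $t=Z_{n-k,n}$ is comparable to $t_n$, and the shares $p_j$ at the two thresholds are comparable.

By (A.3), $\nu\le b\lambda/\sqrt k$ with conditional probability $1-O(\lambda^{-2})$. Lemma 11 then gives the first assertion and the labels. It also gives, when $\hat r\ge1$,
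$$
\bar\nu\lesssim\lambda/\sqrt k,\qquad \bar\nu/p_{\hat r}\le b/c+O(t^{-1/M}).
$$
For small $b$, Lemma 12 applies and gives the error bound. ∎

### C.4. Proof of Theorem 4

*Upper bound.* Split the sample into halves. On the first, use $\lambda=\log n$ and $k=\lfloor n^\theta\rfloor$, where $\theta<1$ satisfies $\theta/2>(1-\theta)M^2$. Since $d_m/h\le M^2$, the quantity $\sqrt k\,p_m$ grows at least like a fixed power of $n$. By Theorem 3 and (A.1), all the $\alpha_i$ and $\kappa$ are estimated within $n^{-c'}$ for some $c'>0$, with probability tending to one uniformly over $\mathcal P$.

The plug-in estimate of $\theta_j$ in (3.3) then satisfies $n^{\hat\theta_j}/n^{\theta_j}\to1$. On the second half use $k=\lfloor n^{\hat\theta_j}\rfloor$ and a large constant $\lambda$, chosen according to $\varepsilon$. By (2.3),
$$
t_n^{-\rho}\asymp\frac1{\sqrt k\,p_j}\asymp\psi_{n,j}.
$$
Theorem 3, applied conditionally on the first half, gives $j\le\hat r$ and the stated bound.

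*Lower bound.* Start from $S_i(y)=y^{-\alpha_i}/m$ and $\bar G(y)=y^{-\kappa}$ for $y\ge1$, with any $\alpha_i$ satisfying their constraints strictly. Put
$$
t=n^{1/(2\rho+2\alpha_j-\alpha_1+\kappa)},\qquad \Delta=a_0t^{-\rho},
$$
where $a_0>0$ is small. In the alternative, multiply $S_j(y)$ by $(y/t)^{-\Delta}$ for $y>t$, and change nothing else.

The new reciprocal index is $\alpha_j+\Delta$, and the new scale constant is $t^\Delta/m\to1/m$. The remainder in Condition 2 vanishes for $y\ge t$. For $y<t$ it is at most
$$
t^\Delta-y^\Delta\le t^\Delta\Delta\log(t/y)\lesssim a_0y^{-\rho}. \tag{C.1}
$$
So the alternative belongs to $\mathcal P$ for small $a_0$ and large $n$.

In the first model, the density of $(V,\log Z,\delta)$ at $(v,s,\delta)$ is at least a constant times $\kappa^{1-\delta}e^{-hs}$, because $\Pi_1(v)\ge1/M$. The two densities agree for $s\le\log t$. At $s=\log t+u$ they differ by
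$$
O\big(\Delta(1+u)\kappa^{1-\delta}e^{-(\alpha_j+\kappa)s}\big).
$$
Their $\chi^2$ divergence is therefore $O(\Delta^2t^{-(2\alpha_j-\alpha_1+\kappa)})=O(a_0^2/n)$.

For small $a_0$, the two sample laws are within total variation distance $1/2$. Any estimator then errs by at least $\Delta/2$ with probability at least $1/4$ under one of them. In both models $\psi_{n,j}\sim t^{-\rho}$, since $\Delta\log n\to0$. ∎

### C.5. Proof of Theorem 5

Since $Z_{n-k,n}/t_n\to1$ in probability, it suffices to work conditionally along thresholds $t\sim t_n$. By Lemma 11 and Condition 3, $\hat r=r$ with probability tending to one, and $\bar\nu+\eta p_j=O_{\mathbb P}(k^{-1/2})$. Lemma 12 and (A.1) give
$$
\hat\vartheta\xrightarrow{\mathbb P}\vartheta,\qquad \hat\alpha_j-\alpha_j=O_{\mathbb P}\big(1/(\sqrt k\,p_j)\big).
$$

*The weights.* Let $g$ be column $j$ of $\Omega_0\Pi_*(\Pi_*^\top\Omega_0\Pi_*)^{-1}$. Then
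$$
g^\top\Pi_i=1\{i=j\}\quad(i\le r),\qquad \sum_v\Pi_1(v)g(v)^2=\tau_j^2.
$$
Scale $\hat g$ as in Lemma 12, which does not affect either statistic in the theorem. For $i\ne j$, $i\le r$, we have $p_j\ell_i=O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(p_i)$. Together with $\tilde\Pi\to\Pi_*$ and $\Omega\to\Omega_0$, this shows that $\hat g\to g$ in probability.

Moreover, $p_i\hat g^\top\tilde\Pi_i=p_j\ell_i$ and $p_i(\tilde\Pi_i-\Pi_i)=O(\bar\nu)$. Hence
$$
p_i\,\hat g^\top\Pi_i=p_j1\{i=j\}+O_{\mathbb P}(k^{-1/2}),\qquad i\le r. \tag{C.2}
$$
For $i>r$, the left side is $o_{\mathbb P}(k^{-1/2})$. It follows that
$$
Q_k[\hat g]=p_j(1+o_{\mathbb P}(1)),\qquad Q_k[\hat g^2]\xrightarrow{\mathbb P}\tau_j^2. \tag{C.3}
$$

*The numerator.* Near $\vartheta$, the functions $\varphi_{\vartheta'}$ and their $u$-derivatives are uniformly bounded, and $\varphi_{\vartheta'}$ is Lipschitz in $\vartheta'$ in supremum norm. This uses $j\ge2$ and the separation of the indices. The maximal inequality for finite-dimensional Lipschitz classes [19, Example 19.7 and Corollary 19.35] gives, for each $v$ and small $b$,
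$$
\mathbb E\sup_{|\vartheta'-\vartheta|\le b}\Big|\sqrt k\,(Q_k-Q)\big[1\{V=v\}(\varphi_{\vartheta'}-\varphi_\vartheta)\big]\Big|\lesssim b,
$$
uniformly in $Q$. Consequently,
$$
Q_k[\hat g\varphi_{\hat\vartheta}]=(Q_k-Q)[g\varphi_\vartheta]+\sum_{i=1}^mp_i(\hat g^\top\Pi_i)\,P_i^t[\varphi_{\hat\vartheta}]+o_{\mathbb P}(k^{-1/2}).
$$

By construction, $a\mapsto P_a[\varphi_\vartheta]=P_{\alpha_1}[L_a\varphi_\vartheta]$ vanishes at $\alpha_1,\dots,\alpha_r$ and has derivative $\mathcal I(\vartheta)$ at $\alpha_j$. For $i\le r$ with $i\ne j$, Lemma 9 thus gives $P_i^t[\varphi_{\hat\vartheta}]=o_{\mathbb P}(1)$. By (C.2), these terms of the sum are $o_{\mathbb P}(k^{-1/2})$, as are those with $i>r$.

For $i=j$, apply Lemma 9, replace $\kappa$ by $\hat\kappa$ using (A.1), and expand around $\hat\alpha_j$. This yields
$$
P_j^t[\varphi_{\hat\vartheta}]=\mathcal I(\hat\vartheta)(\alpha_j-\hat\alpha_j)+O_{\mathbb P}\big((\hat\alpha_j-\alpha_j)^2+\eta+k^{-1/2}\big).
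$$
The remainder is $o_{\mathbb P}(1/(\sqrt k\,p_j))$, by Condition 3 and $p_j\to0$. Combining these expansions with (C.3), the error of $\hat\alpha_j$ cancels and
$$
\sqrt k\,p_j(\tilde\alpha_j-\alpha_j)=\frac{\sqrt k\,(Q_k-Q)[g\varphi_\vartheta]}{\mathcal I(\vartheta)}+o_{\mathbb P}(1). \tag{C.4}
$$
The function $g\varphi_\vartheta$ is bounded. Its variance under $Q$ tends to $\tau_j^2\mathcal I(\vartheta)$, by Lemma 9 and $p_1\to1$. Lindeberg's theorem gives asymptotic normality, and (C.3) gives the consistency of the variance estimate.

*The variance.* Direct integration shows that
$$
P_{\alpha_1}[(L_a-1)(L_b-1)]=\frac{(a-\alpha_1)(b-\alpha_1)}{\alpha_1(a+b-\alpha_1+\kappa)}.
$$
Hence
$$
L_a-1\longmapsto\alpha_1^{-1/2}(a-\alpha_1)\,e^{-(a-\alpha_1+h/2)u}
$$
extends to a linear isometry into $L^2(0,\infty)$. Put $z_i=d_i+h/2$. Since $L_{\alpha_1}=1$ and $\dot L$ has mean zero, $\mathcal I(\vartheta)$ equals $d_j^2/\alpha_1$ times the squared distance from $ue^{-z_ju}$ to the span of $e^{-z_2u},\dots,e^{-z_ru}$.

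By the Gram and Cauchy determinant formulas, as in the classical proof of Müntz's theorem, the squared distance from $e^{-zu}$ to this span is
$$
\frac1{2z}\prod_{i=2}^r\Big(\frac{z-z_i}{z+z_i}\Big)^2.
$$
Divide by $(z-z_j)^2$ and let $z\to z_j$. We obtain
$$
\mathcal I(\vartheta)=\frac{d_j^2}{\alpha_1(2z_j)^3}\prod_{\substack{2\le i\le r\\i\ne j}}\Big(\frac{z_j-z_i}{z_j+z_i}\Big)^2,
$$
which proves (3.4). ∎

### C.6. Proof of Theorem 6

With respect to the product of counting measure and $P_{\alpha_1}$, one exceedance has density $q=\sum_ip_i\Pi_i(v)L_{\alpha_i}(u,\delta)$. This converges uniformly to $\Pi_1(v)\ge1/M$. Write
$$
\varphi_\vartheta=\dot L-\sum_{i\le r}b_iL_{\alpha_i},\qquad
w(v):=\frac{\Pi_1(v)g(v)}{\tau_j^2}=\sum_{i\le r}a_i\Pi_i(v).
$$
The second expansion follows from the definition of $g$, which also gives $a_j=1$ and $\sum_vw(v)=0$.

Put $n_i=\sqrt k\,p_i$, which tends to infinity for $i\le r$. Let $\chi$ be smooth, equal to one near zero, and zero on $[1,\infty)$. Choose $u_n\to\infty$ with $e^{2Mu_n}/n_r\to0$. For $\zeta\in\mathbb R$, modify the model as follows.

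- For $i\le r$, replace $\Pi_i$ by $\Pi_i-\zeta b_iw/n_i$.
- In category $x_j$, give the log-excess of $Y$ over $t_n$ the survival function $e^{-(\alpha_j+\zeta/n_j)u}$.
- In category $x_i$, for $i\le r$ and $i\ne j$, give it the survival function
$$
e^{-\alpha_iu}-\frac{\zeta a_i}{n_i}\,ue^{-\alpha_ju}\chi(u/u_n).
$$

For fixed $\zeta$ and large $n$, these are probability vectors and survival functions. The last perturbation has bounded support, so it changes no tail index.

Adding a function $s(u)$ to the survival function of the log-excess adds
$$
e^{\alpha_1u}\{-\delta s'(u)/\alpha_1+(1-\delta)s(u)\}
$$
to the density of $(U,\delta)$ relative to $P_{\alpha_1}$. For $s(u)=-ue^{-\alpha_ju}$, this expression equals $\dot L$. Since $\alpha_j>\alpha_1$, the modified density $q_\zeta$ satisfies
$$
\sqrt k\,(q_\zeta-q)\to\zeta\Big\{\sum_{i\le r}a_i\Pi_i\dot L-w\sum_{i\le r}b_iL_{\alpha_i}\Big\}=\zeta w\varphi_\vartheta,
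$$
pointwise and boundedly. Thus $\sqrt k\,(q_\zeta/q-1)\to\zeta g\varphi_\vartheta/\tau_j^2$ in the same sense.

Expanding the logarithm, the log-likelihood ratio of the $k$ exceedances is
$$
\zeta\,\Xi_k-\frac{\zeta^2}{2\sigma_j^2}+o_{\mathbb P}(1),\qquad
\Xi_k=\frac{\sqrt k\,(Q_k-Q)[g\varphi_\vartheta]}{\tau_j^2}\xrightarrow{d}\mathcal N(0,\sigma_j^{-2}).
$$
This is local asymptotic normality. By (C.4), the normalized error of $\tilde\alpha_j$ is $\sigma_j^2\Xi_k+o_{\mathbb P}(1)$, so Le Cam's third lemma gives regularity. Hájek's convolution theorem [9] states that, in such a family, the limit law of a regular estimator has as a convolution factor the centred normal law whose variance is the inverse information. This gives the last assertion. ∎

### C.7. Proof of Theorem 8

Define $t$ and $b$ by
$$
t^{(2+5/\beta)\rho+2\alpha_+-\alpha_-+\kappa}=n,\qquad b=t^{-\rho/\beta}.
$$
The claimed rate is $t^{-\rho}$.

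*Upper bound.* Let $\phi$ be a smooth probability density supported in $[-1,1]$. Put $\phi_b(x)=b^{-1}\phi((x-x_0)/b)$ and $g=\phi_b-\phi_b''$. For Laplace errors,
$$
\mathbb E[g(V)\mid X]=\phi_b(X),\qquad \mathbb E[g(V)^2\mid X]\lesssim b^{-5}.
$$
Estimate $\alpha(x_0)$ by the ratio of the full-sample means of
$$
g(V)\,\delta\,1\{Z>t\}\qquad\text{and}\qquad g(V)\log(Z/t)\,1\{Z>t\}.
$$
The proof of Lemma 9 applies conditionally on $X=x$, uniformly in $x$. So the ratio of the expectations is $\alpha(x_0)+O(b^\beta+t^{-\rho})$, and the second expectation is at least a constant times $t^{-\alpha_+-\kappa}$. Each summand has variance $O(b^{-5}t^{-\alpha_--\kappa})$. By Chebyshev's inequality, the stochastic error of the ratio is of order
$$
n^{-1/2}b^{-5/2}t^{(2\alpha_+-\alpha_-+\kappa)/2}=t^{-\rho}.
$$

*Lower bound.* Take $X$ uniform, $\bar G(y)=y^{-\kappa}$ and conditional tails $y^{-\alpha(x)}$ for $y\ge1$. Choose $\alpha$ equal to $\alpha_+$ near $x_0$ and to $\alpha_-$ on some interval, with Hölder constant below $M/2$. This is possible for large $M$.

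Let $\chi$ be a Lipschitz function with values in $[0,1]$, supported in $[-1/2,1/2]$, with $\chi(0)=1$. Put $\chi_i(x)=\chi((x-x_0)/b-i)$ and $\Delta=a_0t^{-\rho}$. Form two models by multiplying the conditional tail, for $y>t$, by
$$
(y/t)^{\Delta(\chi_0+\chi_3)(x)}\qquad\text{or}\qquad(y/t)^{\Delta(\chi_1+\chi_2)(x)}.
$$
Since $\Delta=a_0b^\beta$, and by the estimate in (C.1), both belong to $\mathcal Q$ for small $a_0$ and large $n$. Their values of $\alpha(x_0)$ differ by $\Delta$.

Fix $\delta$ and $s=\log t+u$ with $u>0$. As a function of $x$, the difference between the densities of $(X,\log Z,\delta)$ has the form
$$
H(x)-H(x-b)-H(x-2b)+H(x-3b),
$$
where $H$ is supported within $b/2$ of $x_0$ and
$$
\|H\|_\infty\lesssim\Delta(1+u)e^{\Delta u}\kappa^{1-\delta}e^{-(\alpha_++\kappa)s}.
$$
This difference operator annihilates affine functions. Applied to the Laplace density, it gives a function of order $b\,1\{|v|\le3b\}+b^2e^{-|v|}$. After convolution, the densities of $(V,\log Z,\delta)$ therefore differ by
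$$
O\Big(\|H\|_\infty\big(b^2\,1\{|v-x_0|\le4b\}+b^3e^{-|v|}\big)\Big).
$$
Both densities are at least a constant times $e^{-|v|}\kappa^{1-\delta}e^{-(\alpha_-+\kappa)s}$, owing to the interval where $\alpha=\alpha_-$. They agree for $s\le\log t$. Their $\chi^2$ divergence is thus
$$
O\big(\Delta^2b^5t^{-(2\alpha_+-\alpha_-+\kappa)}\big)=O(a_0^2/n).
$$
The two-point argument of Section C.4 completes the proof. ∎
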